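\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{{\mathrm e}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Best convex overlap guarantees]{The best convex overlap guarantees for the maximization of nondecreasing submodular set functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C27, 68W25, 68Q17}
\keywords{approximation, cardinality, curvature, overlap, query lower bound, submodular function}

\begin{document}

\begin{abstract}
For cardinality-constrained maximization of a nondecreasing submodular function, Laitila and Moilanen bounded the performance of the greedy algorithm by a convex function of its overlap with an optimal solution. We determine how far such a bound can be raised by any randomized algorithm with polynomially many function evaluations, when value and overlap are measured in expectation. For every curvature and every overlap we find, in closed form, the supremum of the convex guarantees at that overlap. It is approached by algorithms tuned to the given overlap, and subexponentially many evaluations do not suffice to exceed it. In particular, at curvature $\alpha$ the least possible loss per missed fraction of the optimal solution is $1-\sqrt{1-\alpha}$, up to an arbitrarily small additive error in the ratio. For the greedy algorithm this loss is $\alpha$.
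\end{abstract}

\maketitle

\section{Introduction}

Fix a set $X$ with $n$ elements and an integer $1\le T\le n$. This paper concerns the problem
\begin{align}\label{prob}
\max\{f(S)\colon S\subset X,\ |S|=T\},
\end{align}
in which $f\colon 2^X\to\mathbb R_+$ is nondecreasing and submodular and $f(\emptyset)=0$. Throughout, $\alpha\in(0,1]$ is a fixed, known upper bound for the total curvature of $f$, that is,
\begin{align*}
f(S\cup\{i\})-f(S)\ge(1-\alpha)f(\{i\})\qquad\text{whenever } i\notin S.
\end{align*}
For $\alpha=1$ this is no restriction. An algorithm learns about $f$ only by evaluating it on subsets of $X$, and it returns a set of size $T$.

The greedy algorithm achieves the ratio $1-\e^{-1}$ by Nemhauser, Wolsey and Fisher \cite{NWF78}, and the ratio $(1-\e^{-\alpha})/\alpha$ by Conforti and Cornu\'ejols \cite{CC84}. Laitila and Moilanen \cite{LM15} refined both results by taking into account the overlap $m=|S_{gr}\cap S_{opt}|$ of a greedy and an optimal solution. With $\mu=m/T$, their theorem gives
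\begin{align}\label{LM}
\frac{f(S_{gr})}{f(S_{opt})}\ge\frac1\alpha\left(1-(1-\alpha\mu)\e^{-\alpha(1-\mu)}\right)=:G(\mu),
\end{align}
and their examples show that \eqref{LM} is tight for the greedy algorithm as $T\to\infty$. The function $G$ is convex, since $G'(\mu)=\alpha\mu\e^{-\alpha(1-\mu)}$.

When the overlap is ignored, the limits of arbitrary algorithms are known. With polynomially many evaluations the best ratio is $1-\e^{-1}$ for $\alpha=1$ \cite{NW78}, and $1-\alpha/\e$ in general \cite{SVW17}. Filmus, Schwartz and Smal \cite{FSS24} studied the dependence on the density $c=T/n$ for $\alpha=1$. They obtained the ratio $1-(1-c)^{1/c}$ from the measured continuous greedy algorithm of \cite{FNS11}, and proved a hardness bound that matches it when $1/c$ is an integer. See also \cite[Section 2.1]{K26}, where a tightness result is attributed to Feldman and Kuhnle.

Here we ask what can replace $G$ in \eqref{LM} if any algorithm may be used. Unlike the density, the overlap is not part of the input. It depends on the choices of the algorithm, which cannot observe it. Even returning the better of two solutions may destroy an overlap guarantee, because the better solution may have a much larger overlap.

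We call a continuous function $\varphi\colon[0,1]\to\mathbb R$ a \emph{guarantee} of a randomized algorithm if its output $S$ satisfies
\begin{align}\label{guar}
\E f(S)\ge\varphi\left(\frac{\E|S\cap S_{opt}|}{T}\right)f(S_{opt})
\end{align}
for every problem \eqref{prob} and each of its optimal solutions $S_{opt}$. If $\varphi$ is convex, then a bound that holds in every run, such as \eqref{LM}, implies \eqref{guar} by Jensen's inequality.

Define
\begin{align*}
H_1(\mu)&=1-\alpha(1-\mu)^{1/\mu},\qquad H_1(0)=1-\alpha/\e,\\
H_2(\mu)&=\mu+\frac{1-\mu}{2}\left(\sqrt{\alpha^2(1-\mu)^2+4(1-\alpha\mu)}-\alpha(1-\mu)\right).
\end{align*}
Both functions are convex and increasing on $[0,1]$, and both equal $1-\alpha/4$ at $\mu=1/2$. Let $H=H_1$ on $[0,1/2]$ and $H=H_2$ on $[1/2,1]$. The main result identifies $H$ as the upper envelope of the attainable convex guarantees.

\begin{theorem}\label{main}
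Let $\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] Let $\ell$ be the tangent line of $H_1$ or of $H_2$ at a point of $[0,1]$, and let $\varepsilon>0$. Then $\ell-\varepsilon$ is a guarantee of a randomized algorithm whose number of evaluations is polynomial in $n$ and $1/\varepsilon$.
\item[(ii)] Let $\varphi$ be a guarantee of a randomized algorithm that uses $\e^{o(n)}$ evaluations. Then $\varphi\le H$ on $[0,1/2]$. If $\varphi$ is convex, then $\varphi\le H$ on $[0,1]$.
\end{itemize}
Hence, for each $\mu\in[0,1]$, the supremum of $\varphi(\mu)$ over the convex guarantees of algorithms with polynomially many evaluations is $H(\mu)$.
\end{theorem}

The two parts are proved in Sections \ref{secalg} and \ref{seclow}.

\begin{remark}
The greedy bound lies strictly below $H$ for all $\alpha$ and all $0<\mu<1$. Indeed, Theorem \ref{main} implies $H\ge H_1$, and
\begin{align*}
1-G(\mu)=\alpha\int_\mu^1t\e^{-\alpha(1-t)}\,dt\ge\alpha(1-\mu)\e^{-(1-\mu)}>\alpha(1-\mu)^{1/\mu}.
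\end{align*}
The following rounded values show the size of the gap.
\begin{center}
\begin{tabular}{ll|ccccc}
 & $\mu$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\ \hline
$\alpha=1$ & $G$ & 0.632 & 0.646 & 0.697 & 0.805 & 0.910\\
 & $H$ & 0.632 & 0.684 & 0.750 & 0.848 & 0.927\\ \hline
$\alpha=1/2$ & $G$ & 0.787 & 0.797 & 0.832 & 0.897 & 0.954\\
 & $H$ & 0.816 & 0.842 & 0.875 & 0.933 & 0.972
\end{tabular}
\end{center}
\end{remark}

The tangents at the two endpoints answer two natural questions. One is how much must be lost for each missed optimal element. The other is how much can be gained from overlap while keeping the best worst-case ratio. Call $\varphi$ \emph{approachable} if, for every $\varepsilon>0$, some algorithm with polynomially many evaluations has the guarantee $\varphi-\varepsilon$.

\begin{corollary}\label{cor}
The function $1-\kappa(1-\mu)$ is approachable if and only if $\kappa\ge1-\sqrt{1-\alpha}$. The function $1-\alpha/\e+b\mu$ is approachable if and only if $b\le\alpha/(2\e)$.
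\end{corollary}

\begin{proof}
By Lemma \ref{calc} below, $H_2'(1)=1-\sqrt{1-\alpha}$ and $H_1'(0)=\alpha/(2\e)$. The conditions are therefore sufficient by Theorem \ref{main}(i). They are necessary by Theorem \ref{main}(ii), on letting $\mu\to1$ and $\mu\to0$, respectively.
\end{proof}

Since \eqref{LM} is tight and $G'(1)=\alpha$, the greedy algorithm needs $\kappa=\alpha$. It is thus optimal in this respect for $\alpha=1$, and for no smaller $\alpha$.

The algorithm in Theorem \ref{main}(i) is tuned to one overlap, and its guarantee holds in expectation. Each of these restrictions can be lifted under an additional assumption, as we show in Section \ref{secmore}.

\begin{theorem}\label{more}
Let $\varepsilon>0$. The following hold for randomized algorithms whose number of evaluations is polynomial in $n$ and $1/\varepsilon$.
\begin{itemize}
\item[(i)] Let $j\in\{1,2\}$. If the number $f(S_{opt})$ is given as part of the input, then some algorithm has the guarantee $H_j-\varepsilon$.
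\item[(ii)] Let $\alpha=1$ and fix $\mu\in[0,1)$. With probability at least $1-\varepsilon$, a local search finds a set $S$ of size $T$ such that
\begin{align*}
f(S)\ge H_2(\mu)f(O)-\varepsilon f(S_{opt})
\end{align*}
simultaneously for all $O\subset X$ with $|O|=T$ and $|S\cap O|\ge\mu T$.
\end{itemize}
\end{theorem}

We do not know whether the whole function $H$ is approachable. We also make no claim about the limits of nonconvex guarantees for $\mu>1/2$.

The lower bound follows the symmetry gap method of \cite{FMV11} and \cite{V13}. The first-order condition that hides parts of unequal size is treated in general in \cite{CGLSZ26}. For $\alpha=1$ and integer $1/\mu$ our example is the one in \cite{V13} and \cite{FSS24}. For $\mu>1/2$ we combine a hidden part with an additive part, as in \cite{FSS24}, but we choose the weights so that an algorithm gains nothing by trading value against overlap. On the algorithmic side we use averaged gradients as in non-oblivious local search \cite{FW14}, the removal of an additive part as in \cite{SVW17}, and the reduction to online linear optimization of \cite{PA24}, \cite{AD26} and \cite{CGLSZ26}. The main new ingredients are the inequality in Lemma \ref{key} and a price on the unobserved overlap in Algorithm \ref{alg}.

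\section{Proof of Theorem \ref{main}(i)}\label{secalg}

We begin with some calculus. For $0\le y<1$ let
\begin{align*}
\psi(y)=-\frac{\log(1-y)}{y}=\int_0^1\frac{dt}{1-yt}=\sum_{j\ge0}\frac{y^j}{j+1},
\end{align*}
so that $\psi\ge1$ and $H_1=1-\alpha\e^{-\psi}$. Solving a quadratic equation shows that $H_2(\mu)$ is the unique solution $\rho$ of
\begin{align}\label{H2}
\rho=\mu+(1-\mu)r,\qquad r=\sqrt{1-\alpha\rho}.
\end{align}

\begin{lemma}\label{calc}
\textup{(a)} The functions $H_1$ and $H_2$ are convex and continuously differentiable on $[0,1]$, with $H_j\ge1/2$, $H_j(1)=1$ and $0<H_j'\le1$. Moreover, $H_1'(0)=\alpha/(2\e)$ and $H_2'(1)=1-\sqrt{1-\alpha}$.

\textup{(b)} For fixed $\rho\in(0,1)$, the solution $k=k(y)>0$ of
\begin{align}\label{level}
\alpha\left(1-\e^{-k\psi(y)}\right)+(1-\alpha)k=\rho
\end{align}
is a concave function of $y\in[0,1)$.
\end{lemma}

\begin{proof}
We have
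\begin{align}\label{psi}
\psi''\ge2(\psi')^2/\psi\qquad\text{and}\qquad\psi''\ge(\psi')^2.
\end{align}
The first inequality follows from the integral formula and the Cauchy--Schwarz inequality. For the second, the coefficient of $y^j$ in $(\psi')^2$ is a sum of $j+1$ terms, each at most $(j+1)/(j+2)$, while its coefficient in $\psi''$ is $(j+1)(j+2)/(j+3)$.

(a) By \eqref{psi}, $H_1''=\alpha\e^{-\psi}(\psi''-(\psi')^2)\ge0$. The slopes of $H_1$ at the endpoints are $\alpha/(2\e)$ and $\alpha$. For $H_2$ and $\mu<1$, equation \eqref{H2} gives $\sqrt{1-\alpha}<r<1$ and
\begin{align*}
H_2=\frac{1-r^2}{\alpha},\qquad\mu=1-\frac1{1-r}+\frac{1+r}{\alpha}.
\end{align*}
Differentiating both with respect to $r$, we find
\begin{align*}
\frac{2}{H_2'(\mu)}=\frac1{1-r}+\frac{1-(1-\alpha)/r}{(1-r)^2}.
\end{align*}
The right-hand side is positive and increasing in $r$. Hence $H_2$ increases with $\mu$, $r$ decreases, and $H_2'$ increases. Finally, $(1-H_2)/(1-\mu)=1-r$ tends to $1-\sqrt{1-\alpha}$ as $\mu\to1$, and $H_j(0)\ge1/2$ by inspection.

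(b) Put $J=\alpha\e^{-k\psi}$ and $\theta=(1-\alpha)/(1-\alpha+J\psi)\in[0,1)$. Differentiating \eqref{level} gives $k'=-(1-\theta)k\psi'/\psi$ and $(k\psi)'=\theta k\psi'$. A second differentiation gives
\begin{align*}
(1-\alpha+J\psi)k''=-Jk\left(\psi''-2(1-\theta)\frac{(\psi')^2}{\psi}-\theta^2k(\psi')^2\right).
\end{align*}
Since $(1-\alpha)k=\rho-\alpha+J\le1-\alpha+J\psi$, we have $\theta k\le1$. The last bracket is then nonnegative by \eqref{psi}.
\end{proof}

For $x\in[0,1]^X$, let $F(x)$ be the expected value of $f$ on a random set that contains each $i$ independently with probability $x_i$. Write $s_i=f(\{i\})$, so that $s=\nabla F(0)$. Each $\partial_iF(x)$ is an expected marginal gain. It does not depend on $x_i$, it is nonincreasing in $x$, and it lies in $[(1-\alpha)s_i,s_i]$. In particular, $F$ is concave in nonnegative directions, and
\begin{align}\label{conc}
F(y)\le F(x)+\ip{\nabla F(x)}{y-x}\qquad\text{for } x\le y.
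\end{align}
Let $K=\{x\in[0,1]^X\colon\sum_ix_i=T\}$. Randomized pipage rounding \cite{CCPV11} turns any $x\in K$, without evaluating $f$, into a random set $S$ of size $T$ with
\begin{align}\label{round}
\Pr(i\in S)=x_i\quad\text{for all } i,\qquad\E f(S)\ge F(x).
\end{align}
We write $\one_O$ for the indicator vector of $O\subset X$. The next inequality is the source of the function $H_2$.

\begin{lemma}\label{key}
Let $\rho\in(0,1)$, $r=\sqrt{1-\alpha\rho}$ and $L=1-\rho$. Put
\begin{align*}
q=\frac Lr,\qquad w(t)=q(1-t)^{q-1},\qquad\omega=\frac{\rho(1-\alpha)}{r+L},
\end{align*}
and
\begin{align*}
\gamma(x)=\frac1{1+\omega}\left(\omega s+\int_0^1w(t)\nabla F(tx)\,dt\right).
\end{align*}
Then, for all $O\subset X$ and $x\in[0,\rho]^X$,
\begin{align}\label{keyeq}
\rho f(O)-F(x)\le\sum_{i\in O}\gamma_i(x)(\rho-x_i)-r\sum_{i\notin O}\gamma_i(x)x_i.
\end{align}
If $\alpha=1$, then \eqref{keyeq} holds for all $x\in[0,1]^X$.
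\end{lemma}

\begin{proof}
Since $r\ge\sqrt L>L$, we have $0<q<1$. The function $w$ is a probability density on $[0,1]$ with mean $r/(r+L)$, and a bar will denote the average with respect to it. Write $x=x^++x^-$, with $x^+$ supported on $O$ and $x^-$ on its complement. For $0\le t<1$ define
\begin{align*}
u(t)&=F(x^++tx^-), & v(t)&=\frac{F(x)-u(t)}{1-t},\\
h_\pm(t)&=\ip{\nabla F(tx)}{x^\pm}, & p(t)&=\ip{\nabla F(tx)}{\one_O-x^+}.
\end{align*}
The function $u$ is concave and tends to $F(x)$ as $t\to1$, so $v$ is nonincreasing. We shall combine three estimates.

First, the curvature bound, \eqref{conc} and the inequality $x^++tx^-\ge tx$ give
\begin{align*}
f(O)+(1-\alpha)t\ip{s}{x^-}\le F(\one_O+tx^-)\le u(t)+p(t).
\end{align*}
Substitute $u(t)=F(x)-(1-t)v(t)$ and average. Both $1-t$ and $v$ are nonincreasing, so Chebyshev's integral inequality yields
\begin{align}\label{est1}
f(O)-F(x)\le\bar p-\frac{(1-\alpha)r}{r+L}\ip{s}{x^-}-\frac{L}{r+L}\,\bar v.
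\end{align}

Second, if $x\in[0,\rho]^X$, then $\rho f(O)\le F(\rho\one_O)\le u(0)+\ip{s}{\rho\one_O-x^+}$. As $v(0)\ge\bar v$, this implies
\begin{align}\label{est2}
\rho f(O)-F(x)\le\ip{s}{\rho\one_O-x^+}-\bar v.
\end{align}

Third, \eqref{conc} gives $u(t)\le F(tx)+(1-t)h_+(t)$, and hence
\begin{align*}
v(t)\ge\frac1{1-t}\int_t^1\bigl(h_+(\tau)+h_-(\tau)\bigr)\,d\tau-h_+(t).
\end{align*}
We average this, using Fubini's theorem and the identities
\begin{align*}
\int_0^\tau\frac{w(t)}{1-t}\,dt=\frac{w(\tau)-q}{1-q},\qquad\int_0^1(h_++h_-)\,d\tau=F(x).
\end{align*}
After multiplication by $r(1-q)=r-L$, the result is
\begin{align}\label{est3}
(r-L)\bar v\ge L\bar h_++r\bar h_--LF(x).
\end{align}

Now add $\rho$ times \eqref{est1} to $\omega$ times \eqref{est2}. The coefficient of $-\bar v$ is $\rho(L+1-\alpha)/(r+L)$, which equals $r-L$ because $r^2-L^2=\rho(L+1-\alpha)$. So \eqref{est3} applies. With $y=\rho\one_O-x^+-rx^-$ we obtain
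\begin{align*}
(1+\omega)\bigl(\rho f(O)-F(x)\bigr)\le\omega\ip{s}{y}+\rho\bar p-L\bar h_+-r\bar h_-=(1+\omega)\ip{\gamma(x)}{y},
\end{align*}
which is \eqref{keyeq}. If $\alpha=1$, then $\omega=0$ and \eqref{est2} is not needed.
\end{proof}

In the next lemma, $c$ should be thought of as a fractional guess for an optimal solution. The number $\ip{x}{c}/T$ is then the predicted overlap of $x$.

\begin{lemma}\label{lin}
Let $j\in\{1,2\}$ and $c\in K\cap(0,1)^X$. There are a point $x\in K$, independent of $f$, and a vector $g$ such that
\begin{align}\label{lineq}
H_j\bigl(\ip{x}{c}/T\bigr)f(O)\le F(x)+\ip{g}{\one_O-c}\qquad\text{for all } O\subset X.
\end{align}
Each $g_i$ is the mean of a random variable with values in $[0,s_i]$ that can be sampled with three evaluations of $f$.
\end{lemma}

\begin{proof}
In both cases we define $x_i\in(0,1)$ as a continuous increasing function of a parameter $\rho\in(0,1)$, such that $x_i=c_i$ when $\rho=H_j(c_i)$. Some $\rho$ between $\min_iH_j(c_i)$ and $\max_iH_j(c_i)$ then gives $x\in K$, and we fix this $\rho$.

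For $j=2$, use the notation of Lemma \ref{key} and set
\begin{align*}
x_i=\frac{\rho c_i}{c_i+r(1-c_i)}\le\rho,\qquad g_i=\bigl(\rho-(1-r)x_i\bigr)\gamma_i(x).
\end{align*}
Then $(\rho-(1-r)x_i)c_i=rx_i$. This identity shows that the right-hand side of \eqref{keyeq} equals $\ip{g}{\one_O-c}$. Summed over $i$, it also gives $\rho=r+(1-r)\ip{x}{c}/T$, so that $\rho=H_2(\ip{x}{c}/T)$ by \eqref{H2}. This proves \eqref{lineq}.

For $j=1$, let $\Lambda=-\log(1-\rho)$ and set $x_i=1-\e^{-c_i\tau_i}$, where $\tau_i$ solves
\begin{align}\label{tau}
\alpha(1-\e^{-\tau_i})+(1-\alpha)\frac{1-\e^{-c_i\tau_i}}{c_i}=\rho.
\end{align}
The left-hand side increases from zero and is at least $1-\e^{-\tau_i}$, so there is a unique solution, and $0<\tau_i\le\Lambda$. If $\rho=H_1(c_i)$, then $\tau_i=\psi(c_i)$ and $x_i=c_i$, as required. Since $\tau_i=(x_i/c_i)\psi(x_i)$, we have $x_i/c_i=k(x_i)$ with $k$ as in Lemma \ref{calc}(b). By Jensen's inequality,
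\begin{align*}
k\bigl(\ip{x}{c}/T\bigr)\ge\sum_i\frac{c_i}{T}k(x_i)=1.
\end{align*}
The left-hand side of \eqref{level} increases with $k$, so $\rho\ge H_1(\ip{x}{c}/T)$.

Next let $F_0(z)=F(z)-(1-\alpha)\ip{s}{z}$. This function satisfies \eqref{conc} and $0\le\partial_iF_0\le\alpha s_i$. Consider the path
\begin{align*}
z_i(\sigma)=1-\exp\bigl(-c_i\max\{\tau_i-\sigma,0\}\bigr),\qquad0\le\sigma\le\Lambda,
\end{align*}
which runs from $x$ to $0$, and put $\pi_i=\int_0^\Lambda\e^{-\sigma}(1-z_i)\partial_iF_0(z)\,d\sigma$. Monotonicity and \eqref{conc} give $F_0(\one_O)\le F_0(z)+\sum_{i\in O}(1-z_i)\partial_iF_0(z)$, and therefore
\begin{align*}
\rho F_0(\one_O)\le\int_0^\Lambda\e^{-\sigma}F_0(z)\,d\sigma+\ip{\pi}{\one_O}.
\end{align*}
Integration by parts shows that
\begin{align*}
\int_0^\Lambda\e^{-\sigma}F_0(z)\,d\sigma
&=F_0(x)-\sum_ic_i\int_0^{\tau_i}\e^{-\sigma}(1-z_i)\partial_iF_0(z)\,d\sigma\\
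&\le F_0(x)-\ip{\pi}{c}+\sum_i\alpha c_i(\e^{-\tau_i}-\e^{-\Lambda})s_i.
\end{align*}
By \eqref{tau}, $\alpha c_i(\e^{-\tau_i}-\e^{-\Lambda})=(1-\alpha)(x_i-\rho c_i)$. Returning from $F_0$ to $F$, we get $\rho f(O)\le F(x)+\ip{g}{\one_O-c}$ with $g=\pi+\rho(1-\alpha)s$, and \eqref{lineq} follows.

In either case, $g_i$ is sampled by drawing the integration variable, drawing a random set at the corresponding point, and evaluating $s_i$ and the marginal gain of $i$ on that set.
\end{proof}

We can now describe the algorithm. Let $\ell(\mu)=a+b\mu$ be a tangent of $H_j$, so that $\ell\le H_j$ and $0<b\le1$. The cases $T=n$ and $f=0$ are trivial. Otherwise we scale $f$ so that $\max_is_i=1$, which gives $1\le f(S_{opt})\le T$. Let $1/\eta\ge2$ be an integer and $N=16n^2/\eta^2$, and put
\begin{align*}
K'=\left(1-\frac{\eta}{4n}\right)K+\frac{\eta}{4n}\cdot\frac Tn\one_X\subset K\cap(0,1)^X.
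\end{align*}
The following procedure depends on a price $\beta\in[0,3T]$ for overlap.

\begin{algorithm}\label{alg}
\
\begin{description}
\item[Step 0] Choose any $c^1\in K'$.
\item[Step $t$ ($1\le t\le N$)] Let $x^t$ and $g^t$ be given by Lemma \ref{lin} for $c^t$. Compute sample means $\hat g^t$ of $g^t$ and $\hat F^t$ of $F(x^t)$. Put $d^t=\hat g^t+\beta x^t/T$, and let $c^{t+1}$ be the Euclidean projection of $c^t+d^t/(4\sqrt N)$ onto $K'$.
\item[Step $N+1$] Return the list $x^1,\dots,x^N$.
\end{description}
\end{algorithm}

We shall make polynomially many runs. By Hoeffding's inequality \cite{H63}, polynomially many samples ensure that, with probability at least $1-\eta$, every $\hat g^t_i$ in every run has error at most $\eta/n$ and every $\hat F^t$ has error at most $\eta$. Assume for now that this is so.

Fix an optimal solution $O$. For one run, let $V$, $R$, $\hat\mu$ and $\nu$ be the averages over $t$ of
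\begin{align*}
\hat F^t,\qquad H_j\bigl(\ip{x^t}{c^t}/T\bigr),\qquad\ip{x^t}{c^t}/T,\qquad\ip{x^t}{\one_O}/T,
\end{align*}
respectively. The algorithm knows the first three, but not the true overlap $\nu$. We claim that
\begin{align}\label{run}
Rf(O)+\beta(\nu-\hat\mu)\le V+4\eta.
\end{align}
This follows from the usual analysis of online gradient ascent \cite{Z03}. We have $d^t\in[0,4]^X$, and projection does not increase the distance to a point $y\in K'$. Hence
\begin{align*}
\ip{d^t}{y-c^t}\le2\sqrt N\left(\|y-c^t\|^2-\|y-c^{t+1}\|^2\right)+2n/\sqrt N.
\end{align*}
The average of the left-hand side is thus at most $4n/\sqrt N=\eta$. For the point $y\in K'$ corresponding to $\one_O\in K$ we have $\ip{d^t}{\one_O-y}\le\eta$. Replacing $\hat g^t$ by $g^t$ costs another $\eta$. So the average of $\ip{g^t}{\one_O-c^t}$ is at most $3\eta-\beta(\nu-\hat\mu)$, and \eqref{lineq} gives \eqref{run}.

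The right price would be $bf(O)$, which is unknown. We therefore make one run for each $\beta=0,\eta,2\eta,\dots,3T$ and compute $D=\beta R-bV$. For the first run $D\le0$. For the last run $D\ge0$, since $R\ge1/2$ and $V\le T+\eta$. So there are two consecutive runs, and probabilities on them, for which the mean of $D$ is zero. The algorithm selects one of the two runs with these probabilities, selects a point of its list uniformly, and rounds it to a set $S$ as in \eqref{round}. If inaccurate samples make this impossible, it returns any feasible set.

From now on let $V,R,\hat\mu,\nu$ denote the means over the two runs, and let $\beta$ be the smaller of their prices. Then $|\beta R-bV|\le\eta$, and \eqref{run} holds with $5\eta$ in place of $4\eta$. Put $\zeta=b(\nu-\hat\mu)/R\in[-2,2]$. Then $|\beta(\nu-\hat\mu)-\zeta V|\le2\eta$, so
\begin{align*}
Rf(O)\le(1-\zeta)V+7\eta.
\end{align*}
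If $1+\zeta\ge0$, multiplication by $1+\zeta$ gives $(1+\zeta)Rf(O)\le V+21\eta$. If $1+\zeta<0$, the same inequality is trivial. Since $R\ge a+b\hat\mu$, we have $(1+\zeta)R\ge a+b\nu$. By \eqref{round}, conditionally on accurate samples,
\begin{align*}
\E\bigl[f(S)-\ell(|S\cap O|/T)f(O)\bigr]\ge-22\eta.
\end{align*}
The expression in brackets is always at least $-f(O)$, and $f(O)\ge1$. Hence $\ell-23\eta$ is a guarantee, and it remains to take $\eta\le\varepsilon/23$. \qed

\section{Proof of Theorem \ref{main}(ii)}\label{seclow}

We first construct a function that hides a subset. Fix a rational $c\in(0,1/2]$ and $\eta\in(0,1)$. For $(u,v)\in[0,1]^2$ write $t=cu+(1-c)v$, let $Q(u,v)=1-(1-u)(1-v)^{1/c-1}$, and define
\begin{align*}
Q_\eta(u,v)=\begin{cases}
Q(t,t)=1-(1-t)^{1/c}, & u-v\le\eta,\\
Q\bigl(u-(1-c)\eta,\,v+c\eta\bigr), & u-v\ge\eta.
\end{cases}
\end{align*}
On the line $u-v=\eta$ the two formulas have the same value and the same gradient, namely $(1-t)^{1/c-1}(1,1/c-1)$. Because $1/c\ge2$, the partial derivatives of each formula are nonnegative and nonincreasing in both variables. The same is therefore true of $Q_\eta$. Also, $\nabla Q_\eta(0,0)=(1,1/c-1)$ and $1-\eta\le Q_\eta(1,0)\le1$.

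Let $P$ and $P/c$ be integers, let $|Y|=P/c$, and let $A\subset Y$ have $P$ elements. For $S\subset Y$ put
\begin{align*}
u=\frac{|S\cap A|}{|A|},\qquad v=\frac{|S\setminus A|}{|Y\setminus A|},\qquad\text{so that}\quad t=\frac{|S|}{|Y|},
\end{align*}
and define
\begin{align*}
f_A(S)=\alpha PQ_\eta(u,v)+(1-\alpha)|S|,\qquad f_*(S)=\alpha PQ(t,t)+(1-\alpha)|S|.
\end{align*}
Both functions are submodular and vanish at $\emptyset$. All their marginal gains lie in $[1-\alpha,1]$, so they are nondecreasing and have curvature at most $\alpha$. The function $f_*$ does not depend on $A$.

Choose $A$ uniformly at random. For a fixed $S$, Hoeffding's inequality for sampling without replacement \cite{H63} gives
\begin{align}\label{hoef}
\Pr(|u-t|>\xi)\le2\e^{-2\xi^2P}\qquad(\xi>0).
\end{align}
Since $u-v=(u-t)/(1-c)$, we have $f_A(S)=f_*(S)$ whenever $|u-t|\le\eta/2$. Run the algorithm with $f_*$ in place of $f_A$. Its queries and its output are then independent of $A$. If it makes $\e^{o(P)}$ evaluations, a union bound shows the following.
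\begin{itemize}
\item[($*$)] With probability $1-o(1)$ as $P\to\infty$, the runs with $f_A$ and with $f_*$, given the same random choices, return the same set, and the two functions agree on it.
\end{itemize}
This remains true if both functions are multiplied by a constant and a fixed additive function on further elements is added to them.

Consider first a rational $\mu\in(0,1/2]$. Take $c=\mu$, $X=Y$, $T=P$ and $f=f_A$. Every feasible set has $t=c$, and on this line
\begin{align*}
1-Q_\eta(u,v)=(1/c-1)\,y(1-y)^{1/c-1},\qquad y=\min\{v+c\eta,c\}.
\end{align*}
The right-hand side increases with $y\in[0,c]$. Hence $A$ is an optimal solution, and its value is $Z_\eta T$ for a constant $Z_\eta\in[1-\eta,1]$. Every feasible set has $f_*(S)=H_1(\mu)T$. By ($*$) and \eqref{hoef}, the output satisfies $f_A(S)/T\to H_1(\mu)$ and $|S\cap A|/T\to\mu$ in probability. These variables are bounded, so we can fix one $A$ for each $P$ in such a way that their expectations have the same limits. Then \eqref{guar} gives $H_1(\mu)\ge\varphi(\mu)Z_\eta$. Letting $\eta\to0$ and using continuity, we get $\varphi\le H$ on $[0,1/2]$.

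Now suppose that $\varphi$ is convex. A problem with $T=n$ shows that $\varphi(1)\le1$. Let $1/2<\mu<1$, and let $b$ be the slope of a supporting line of $\varphi$ at $\mu$. If $b\le0$, then $\varphi(\mu)\le\varphi(1/2)\le H(1/2)\le H(\mu)$. If $b\ge1$, then $\varphi(\mu)\le\varphi(1)-(1-\mu)\le\mu\le H(\mu)$. So we may assume that $0<b<1$.

Let $\rho=H_2(\mu)$, let $r$ be as in \eqref{H2}, and set
\begin{align*}
t_0=\frac{\rho}{1+r}=\frac{1-r}{\alpha},\qquad p=\frac{1-\mu}{t_0},\qquad W=\frac{2-b(1-p)}{2r+bp}.
\end{align*}
As $\mu>1/2$, we have $1/2<t_0<1$ and $0<p<1$. Moreover, $W>0$ and $W(1-\alpha)\le Wr<1$. Take $\eta$ so small that $W(1-\alpha+\alpha\eta)<1$.

For large $T$, apply the construction with $c=1/2$ and $P=\lfloor pT\rfloor$. Let $X=Y\cup C$, where $C$ consists of $T-P$ new elements, and let
\begin{align*}
f(S)=Wf_A(S\cap Y)+|S\cap C|.
\end{align*}
This function has curvature at most $\alpha$, and $n=T+P<2T$. With $u,v,t$ referring to $S\cap Y$, a feasible set has $u+v\ge1$ and
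\begin{align*}
f(S)=T+P\Bigl(W\bigl(\alpha Q_\eta(u,v)+(1-\alpha)(u+v)\bigr)-(u+v)\Bigr),
\end{align*}
where now $Q_\eta(u,v)=2t-t^2+\frac14\max\{u-v-\eta,0\}^2$. For fixed $u+v$ this is largest when $u=1$. For $u=1$ it decreases with $v$, because $\partial_vQ_\eta(1,v)\le\partial_vQ_\eta(1,0)=\eta/2$. Hence $S_{opt}=A\cup C$ is optimal. Its value does not depend on $A$, and
\begin{align*}
f(S_{opt})/T=Z+O(\eta)+o(1),\qquad Z=1+p(W-1)>0.
\end{align*}

Let $t$ be the fraction of $Y$ chosen in the run with $f_*$. That run chooses $T-2Pt$ elements of $C$ and, on average over $A$, it chooses $Pt$ elements of $A$. By ($*$), with expectations taken also over $A$,
\begin{align*}
\frac{\E|S\cap S_{opt}|}{T}=\nu+o(1),\qquad\frac{\E f(S)}{T}=\E U(t)+o(1),
\end{align*}
where $\nu=1-p\,\E t$ and $U(t)=1+p\bigl(W(2t-\alpha t^2)-2t\bigr)$.

The algorithm is free to choose $t$, and with it the overlap. The parameters were selected so that this freedom does not help. From $2t_0-\alpha t_0^2=\rho$, $pt_0=1-\mu$ and $\rho-p\rho=2\mu-1$ we get $U(t_0)=\rho Z$. The definition of $W$ gives $U'(t_0)=2p(Wr-1)=-bpZ$. As $U$ is concave,
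\begin{align*}
\E U(t)\le\rho Z-bpZ(\E t-t_0)=\bigl(\rho+b(\nu-\mu)\bigr)Z.
\end{align*}
On the other hand, \eqref{guar} holds for each $A$ with $\varphi$ replaced by its supporting line. Averaging over $A$, we obtain
\begin{align*}
\frac{\E f(S)}{T}\ge\bigl(\varphi(\mu)+b(\nu-\mu)\bigr)Z-O(\eta)-o(1).
\end{align*}
When the two bounds are compared, the terms containing $\nu$ cancel. Letting $T\to\infty$ and then $\eta\to0$ gives $\varphi(\mu)\le\rho=H(\mu)$. \qed

\section{Proof of Theorem \ref{more}}\label{secmore}

As before, we may assume that $T<n$ and $\max_is_i=1$.

We start with (i). Let $O$ be an optimal solution. Choose $O(1/\eta)$ points $0=y_0<\dots<y_M=1$ such that neither $y$ nor $H_j'(y)$ changes by more than $\eta$ between consecutive points. Run Algorithm \ref{alg} with each of the prices $\beta_l=H_j'(y_l)f(O)\le T$, index its averages by $l$, and put $D_l=H_j(y_l)f(O)-V_l$. Suppose that the samples are accurate. By convexity, $R_l\ge H_j(y_l)+H_j'(y_l)(\hat\mu_l-y_l)$, so \eqref{run} gives
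\begin{align}\label{known}
D_l+\beta_l(\nu_l-y_l)\le4\eta.
\end{align}
In particular, $D_0\le4\eta$. Also $D_M\ge-\eta$, because $F\le f(O)$ on $K$ by \eqref{round}. Hence there are probabilities on two consecutive runs $l$ and $l+1$ for which the mean of $D$ lies in $[-4\eta,4\eta]$. We draw the output from these runs as in Section \ref{secalg}.

Let $V$ and $\nu$ be the means over the two runs. Then $V\ge H_j(y_l)f(O)-4\eta$, and averaging \eqref{known} gives $\beta_l(\nu-y_l)\le10\eta f(O)$. Thus $\nu\le y_l+10\eta/H_j'(0)$. Since $0<H_j'\le1$, the conditional expectation of $f(S)$ is at least
\begin{align*}
V-\eta\ge\bigl(H_j(\nu)-5\eta-10\eta/H_j'(0)\bigr)f(O).
\end{align*}
Inaccurate samples cost at most a further $\eta f(O)$. Averaging over the samples and applying Jensen's inequality to $H_j$ proves (i), provided that $\eta$ is a small enough multiple of $\varepsilon$.

For (ii), use Lemma \ref{key} with $\alpha=1$ and $\rho=H_2(\mu)$. Start from any set $S$ of size $T$, and estimate every $\gamma_i=\gamma_i(\one_S)$ to within $\eta/T$, where $\eta=\varepsilon/5$. If the estimate for some $i'\notin S$ exceeds the estimate for some $i\in S$ by more than $3\eta/T$, exchange $i$ for $i'$ and repeat. Such an exchange increases the potential
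\begin{align*}
\Phi(S)=\int_0^1w(t)\frac{F(t\one_S)}{t}\,dt\in[0,T]
\end{align*}
by
\begin{align*}
\int_0^1w(t)\bigl(\partial_{i'}F(t\one_{S\setminus\{i\}})-\partial_iF(t\one_S)\bigr)\,dt\ge\gamma_{i'}-\gamma_i>\eta/T.
\end{align*}
With accurate estimates the search therefore ends within $T^2/\eta$ exchanges, and we stop it there in any case. Polynomially many samples make all estimates accurate with probability at least $1-\varepsilon$.

At the end, let $\lambda=\min_{i\in S}\gamma_i\ge0$. Then $\gamma_{i'}\le\lambda+5\eta/T$ for all $i'\notin S$. Let $|O|=T$ and $m=|S\cap O|\ge\mu T$. By \eqref{H2}, $\rho-r=\mu(1-r)$ and $1-\rho=(1-\mu)(1-r)$. Inequality \eqref{keyeq} with $x=\one_S$ now gives
\begin{align*}
\rho f(O)-f(S)&\le\lambda\bigl((\rho-r)(T-m)-(1-\rho)m\bigr)+5\eta\\
&=\lambda(1-r)(\mu T-m)+\varepsilon\le\varepsilon f(S_{opt}),
\end{align*}
which completes the proof. \qed

\end{document}
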